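\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{Counting Traversals for a Simpler Analysis of\\ History-Aware Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Circulated Neighbors Random Walk (CNRW) of Zhou, Zhang and Das samples a graph by drawing the successors of each directed edge without replacement. Their main theorem says that CNRW has the stationary distribution of the simple random walk and no larger asymptotic variance, for every graph and every measured function. Their proof cuts the walk into random blocks, inducts over the edges, and invokes a stratification lemma of Neal.

In this paper, we prove the theorem by a short counting argument that uses no outside result. Along every trajectory and at every time, the traversal counts of any two directed edges differ by less than $2|E|+|V|$. The estimation error after $n$ steps is therefore $O(1/n)$ with certainty, and the asymptotic variance of CNRW is in fact \emph{zero}. The order in which neighbors are drawn is irrelevant, so the proof also covers the grouped variant GNRW when it uses every neighbor once per round. We treat separately the versions of both walks that result from other readings of the original text.
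\end{abstract}

\section{Introduction}

\subsection{Motivation}

An analyst who can query a social network only one neighborhood at a time usually estimates averages by running a simple random walk (SRW). Zhou, Zhang and Das~\cite{ZZD} proposed to give the walk a memory. Whenever their walk CNRW crosses $u\to v$, it avoids the neighbors of $v$ that it chose after earlier crossings of $u\to v$, until none is left.

Their main result has two parts. CNRW visits each node with frequency proportional to its degree \cite[Theorem~1]{ZZD}, and its asymptotic variance never exceeds that of SRW \cite[Theorem~2]{ZZD}. They state the same guarantees for the Groupby Neighbors Random Walk (GNRW) \cite[Theorem~4]{ZZD}. Our goal is a proof as elementary as the algorithm.

\subsection{Existing Proofs and Their Problems}

The only proof for CNRW that we know of is the original one. It switches on the memory of one edge at a time and cuts the trajectory into blocks at the returns to that edge. The memory stratifies the block types, and a lemma of Neal~\cite{Neal} says that stratification does not increase asymptotic variance.

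This route leaves work to the reader. The lemma is stated for two stratified types and is needed for arbitrarily many. It also assumes that the blocks are independent given their types, whereas the memories of the other edges persist from one block to the next.

A shorter route would be to adapt the analysis of rotor walks by Holroyd and Propp~\cite{HP}. That analysis applies a discrete Laplacian to expected hitting times and tracks a potential function of the position and the rotors. The main theorem turns out to need none of these tools.

\subsection{Our Idea: Traversal Counts Have No Large Gaps}

Stop the walk at any time and label each directed edge with the number of times it has been traversed. Circulation keeps the labels of the edges leaving one node close together. A large gap among the labels would therefore split the nodes into a heavily used set and a lightly used set, and the walk would have left the heavy set much more often than it entered. No walk can do that. Hence all labels are nearly equal, and both parts of the theorem follow. Reasoning of this kind comes from deterministic graph exploration (see Section~\ref{sec:related}).

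\subsection{Summary of Contributions}

\begin{itemize}
\item We derive both parts of the CNRW theorem from one deterministic counting lemma, with no induction, linear algebra or Markov chain theory.
\item We strengthen the conclusion to an explicit $O(1/n)$ error bound on every trajectory, which gives zero asymptotic variance.
\item We obtain the GNRW theorem from the same lemma.
\item We examine the places where the descriptions in~\cite{ZZD} disagree. Both guarantees hold for the printed pseudocode. Under one further reading of GNRW, the variance guarantee holds but the claimed stationary distribution is wrong.
\end{itemize}

\subsection{Paper Organization}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:cnrw} contains the entire proof of the main theorem, and Section~\ref{sec:gnrw} applies it to GNRW. Section~\ref{sec:disc}, on which those proofs do not depend, handles the variants. Section~\ref{sec:related} credits earlier work and Section~\ref{sec:con} concludes.

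\section{Preliminaries}\label{sec:pre}

\subsection{Graphs and Walks}

Let $G=(V,E)$ be a finite connected undirected graph with at least one edge. It may be bipartite. (For a disconnected network, let $G$ be the component in which the walk starts.) A node $v$ has neighborhood $N(v)$ and degree $k_v=|N(v)|$. An \emph{arc} is an ordered pair of adjacent nodes, so there are $2|E|$ arcs.

A \emph{walk} is a sequence $X_0,X_1,\dots$ in which consecutive nodes are adjacent. The first arc $(X_0,X_1)$ may have any distribution. In SRW, $X_{t+1}$ is uniform on $N(X_t)$ given the past, for all $t\ge1$.

\subsection{Performance Measures}

For $f:V\to\mathbb R$, put
\[
\pi(v)=\frac{k_v}{2|E|},\qquad
\mu=\sum_{v}\pi(v)f(v),\qquad
\hat\mu_n=\frac1n\sum_{t=1}^n f(X_t).
\]
We use the same two measures as~\cite{ZZD}.

\begin{definition}[Stationary distribution]
A random walk has stationary distribution $\pi$ if $\frac1n\sum_{t=1}^n\Pr(X_t=v)\to\pi(v)$ for every node $v$.
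\end{definition}

\begin{definition}[Asymptotic variance]
The asymptotic variance of a random walk for $f$ is $V_\infty(f)=\lim_{n\to\infty}n\Var(\hat\mu_n)$.
\end{definition}

For SRW this limit is well known to exist (Section~\ref{sec:code} also computes it), and it is clearly nonnegative.

\section{CNRW: Circulated Neighbors Random Walk}\label{sec:cnrw}

\subsection{Main Idea}

CNRW \cite[Section~3.1]{ZZD} keeps a set $b(u,v)\subseteq N(v)$ for each arc, initially empty. After traversing $(u,v)$, it acts as follows.
\begin{enumerate}
\item It moves to a uniformly random $w\in N(v)\setminus b(u,v)$.
\item It adds $w$ to $b(u,v)$, and empties this set if it now equals $N(v)$.
\end{enumerate}
We need only one consequence of this rule. The \emph{exits} of an arc $(u,v)$ are the nodes $X_{t+1}$ for which $(X_{t-1},X_t)=(u,v)$, listed in order of time. Cut this list into consecutive \emph{rounds} of $k_v$ exits each.

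\begin{definition}[Circulating walk]
A walk is \emph{circulating} if no round of any arc contains a node twice.
\end{definition}

Every trajectory of CNRW is circulating, since $b(u,v)$ holds exactly the exits of the current round.

\subsection{Theoretical Analysis}

Fix $n\ge1$, and let $c(v,w)$ be the number of $t\in\{1,\dots,n\}$ with $(X_t,X_{t+1})=(v,w)$. Put
\[
C=\sum_{v}(k_v+1)=2|E|+|V|.
\]

\begin{lemma}\label{lem}
In a circulating walk, the counts $c$ of any two arcs differ by less than $C$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the counts at one node are close.} Stop the walk at $X_{n+1}$. Let $r_v$ be the total number of completed rounds of the $k_v$ arcs entering $v$. A neighbor $w$ of $v$ occurs exactly once in each completed round. It occurs at most once in each unfinished round, and there are at most $k_v$ of those. Hence
\[
c(v,w)\in I_v:=\{r_v,r_v+1,\dots,r_v+k_v\}\qquad\text{for all }w\in N(v).
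\]

\textbf{Step 2: the intervals $I_v$ leave no gap.} Suppose that an integer $\theta$ with $\min c\le\theta\le\max c$ lies in no $I_v$. Call $v$ \emph{heavy} if $I_v$ lies above $\theta$, and \emph{light} if it lies below. An arc of maximum count starts at a heavy node, and an arc of minimum count starts at a light one. As $G$ is connected, some edge joins a heavy node $v$ to a light node $w$. Every such edge satisfies
\[
c(v,w)\ge\theta+1,\qquad c(w,v)\le\theta-1.
\]
So the number of departures from the heavy set exceeds the number of arrivals by at least two. This is impossible, because departures and arrivals alternate.

Thus the sets $I_v$ cover every integer from $\min c$ to $\max c$, and together they contain at most $C$ integers.
\end{proof}

The $2|E|$ counts sum to $n$, so each is within $C$ of their mean $n/(2|E|)$. Summing over all arcs, we find that every circulating walk satisfies
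\begin{equation}\label{eq:main}
|\hat\mu_n-\mu|
=\frac1n\,\Bigl|\sum_{(v,w)}f(v)\Bigl(c(v,w)-\frac{n}{2|E|}\Bigr)\Bigr|
\le\frac{C_f}{n},
\qquad\text{where } C_f=C\sum_v k_v|f(v)|.
\end{equation}

\begin{theorem}\label{thm:dist}
CNRW has stationary distribution $\pi(v)=k_v/(2|E|)$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:main} to the indicator function of $v$ and take expectations.
\end{proof}

\begin{theorem}\label{thm:var}
For every $f:V\to\mathbb R$,
\[
V_\infty^{\mathrm{CNRW}}(f)=0\le V_\infty^{\mathrm{SRW}}(f).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:main}, $n\Var(\hat\mu_n)\le n\,\Ex(\hat\mu_n-\mu)^2\le C_f^2/n\to0$.
\end{proof}

This completes the proof of the main theorem of~\cite{ZZD}.

\section{GNRW: Groupby Neighbors Random Walk}\label{sec:gnrw}

\subsection{Basic Idea}

GNRW \cite[Section~4.1]{ZZD} partitions each $N(v)$ into groups. After traversing $(u,v)$, it selects a group, avoiding those selected recently, and then a member of that group outside $b(u,v)$. The set $b(u,v)$ is updated as in CNRW, and is emptied only when it equals $N(v)$.

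We take it that a group with no unused member is passed over. This agrees with the opening description in that section, which weights the groups by their unused transitions. It also agrees with the proof given there, which has the walk run through all of $N(v)$. Section~\ref{sec:disc} treats the other readings.

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:gnrw}
For any partitions, and any rule for selecting a group that has an unused member, GNRW has stationary distribution $\pi$, and
$V_\infty^{\mathrm{GNRW}}(f)=0\le V_\infty^{\mathrm{SRW}}(f)$ for every $f$.
\end{theorem}

\begin{proof}
The groups affect only the order of the exits within a round. Every trajectory is therefore circulating and satisfies \eqref{eq:main}, which is all that the proofs of Theorems~\ref{thm:dist} and~\ref{thm:var} use.
\end{proof}

\section{Discussions}\label{sec:disc}

Throughout this section, $O(1)$ denotes a quantity bounded independently of $n$ and of the trajectory.

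\subsection{The Printed Pseudocode}\label{sec:code}

Algorithms~1 and~2 of~\cite{ZZD} depart from the accompanying text in two ways, apparently by accident. Both make an unrecorded draw when they empty a memory. In addition, Algorithm~2 never updates its record of used groups. The resulting walks need not be circulating, but both guarantees still hold for them.

The two listings are instances of the following \emph{listed walk}. Fix a partition of each $N(v)$ into groups, and start with empty memories. After traversing $(u,v)$, select a group $S$ afresh with probability $|S|/k_v$. If its memory $b_S(u,v)$ is not all of $S$, move to a uniform node of $S\setminus b_S(u,v)$ and record it. Otherwise take a \emph{free step}: move to a uniform node of $S$ and empty $b_S(u,v)$.

Algorithm~1 is the case of one group per node. Algorithm~2, with its group probabilities normalized to sum to one, is the general case. SRW is the case of singleton groups.

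\begin{theorem}\label{thm:code}
The listed walk has stationary distribution $\pi$. For every $f$, its asymptotic variance exists and is at most that of SRW.
\end{theorem}

The proof combines the standard martingale decomposition for Markov chains with cancellation over rounds, as in \cite[Proposition~13]{HP}.

\begin{proof}
For $g:V\to\mathbb R$ and a nonempty $S\subseteq V$, let $g_S$ and $\sigma_S^2$ be the mean and variance of $g$ at a uniform point of $S$.

\textbf{Step 1: telescoping.} The linear map $g\mapsto(g(v)-g_{N(v)})_{v\in V}$ has the constants as its kernel, since a maximum of a function in the kernel spreads to all neighbors. Its image lies in the hyperplane of functions with $\pi$-mean zero, and so equals that hyperplane. Choose $g$ with $g(v)-g_{N(v)}=f(v)-\mu$. If $S_t$ is the group selected at time $t$, then
\[
n(\hat\mu_n-\mu)=g(X_1)-g(X_{n+1})
+\sum_{t=1}^n\bigl(g_{S_t}-g_{N(X_t)}\bigr)
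+\sum_{t=1}^n\bigl(g(X_{t+1})-g_{S_t}\bigr).
\]
The steps that use a given memory $b_S(u,v)$ come in cycles, each made of $|S|$ recorded steps that enumerate $S$ and then one free step. The recorded steps of a complete cycle contribute zero to the last sum, and each memory has at most one incomplete cycle. Writing $F_t$ for the indicator of a free step, we get
\begin{equation}\label{eq:mart}
n(\hat\mu_n-\mu)=\sum_{t=1}^n\xi_t+O(1),\qquad
\xi_t=g_{S_t}-g_{N(X_t)}+F_t\bigl(g(X_{t+1})-g_{S_t}\bigr).
\end{equation}

\textbf{Step 2: the mean.} Condition on $X_0,\dots,X_t$ and $S_t$, which determine $F_t$. If $X_t=v$ and $S_t=S$, then $\xi_t$ has conditional mean $g_S-g_{N(v)}$ and conditional second moment $(g_S-g_{N(v)})^2+F_t\sigma_S^2$. Averaging over $S$ with weights $|S|/k_v$ gives $\Ex(\xi_t\mid X_0,\dots,X_t)=0$. So the $\xi_t$ have mean zero and are uncorrelated. Taking expectations in \eqref{eq:mart}, with $f$ the indicator of $v$, shows that $\sum_{t=1}^n\Pr(X_t=v)=n\pi(v)+O(1)$. This proves the first claim.

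\textbf{Step 3: the variance.} By Step~2, the expected number of $t\le n$ with $(X_t,S_t)=(v,S)$ is $n|S|/(2|E|)+O(1)$. By the cycle structure, a fraction $1/(|S|+1)$ of these steps are free, up to $O(1)$ steps. Hence $\Var(\sum_{t\le n}\xi_t)=\sum_{t\le n}\Ex\xi_t^2=nW+O(1)$, where
\[
W=\frac1{2|E|}\sum_v\ \sum_{\text{groups $S$ of $N(v)$}}|S|\Bigl[(g_S-g_{N(v)})^2+\frac{\sigma_S^2}{|S|+1}\Bigr].
\]
The bounded term in \eqref{eq:mart} changes the standard deviation by $O(1)$, so $V_\infty(f)=W$. The summand for $S$ is at most
\[
|S|\bigl[(g_S-g_{N(v)})^2+\sigma_S^2\bigr]=\sum_{w\in S}\bigl(g(w)-g_{N(v)}\bigr)^2,
\]
which is what $S$ contributes when split into singletons. Since $g$ does not depend on the partitions, $W\le V_\infty^{\mathrm{SRW}}(f)$.
\end{proof}

\subsection{Strict Rotation Among Groups}

GNRW can also be read as follows. Each arc $(u,v)$ selects each of the $m_v$ groups of $N(v)$ once per cycle of $m_v$ exits, and each group empties its own memory as soon as it is full. If the groups at each node have equal size, this walk is circulating and \eqref{eq:main} applies.

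With unequal sizes, the claimed stationary distribution can fail. Take a star with leaves $x,y,z$, grouped as $\{x\}$ and $\{y,z\}$. Up to $O(1)$, half of the departures from the center go to $x$. So $x$ has frequency $1/4$, whereas $\pi(x)=1/6$.

The variance guarantee survives. Put $P(v,w)=1/(m_v|S|)$ when $w$ lies in the group $S$ of $N(v)$, and $P(v,w)=0$ for $w\notin N(v)$. Let $L$ be the row vector with entries $L(v)=\sum_w c(v,w)$. The rule gives $c(v,w)=L(v)P(v,w)+O(1)$, and every walk satisfies $|\sum_v c(v,w)-L(w)|\le1$. Thus $L(I-P)=O(1)$. The stochastic matrix $P$ is irreducible, so by the Perron--Frobenius theorem its left fixed vectors are the multiples of one probability vector $\rho$. Hence $I-P$ is injective on row vectors with sum zero. It follows that $L-n\rho=O(1)$, and the asymptotic variance is again zero.

\subsection{What Zero Asymptotic Variance Means}

The bound \eqref{eq:main} becomes informative when $n$ is of order $|E|^2$. By time $2|E|C$, Lemma~\ref{lem} forces every arc to have been traversed. Zero asymptotic variance therefore says little about query budgets too small to explore the graph, a limitation of this measure that Neal~\cite{Neal} also points out. We make no claim about that regime, which the experiments and the barbell example of~\cite{ZZD} address.

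\section{Related Work}\label{sec:related}

\noindent\textbf{History-aware sampling.}
The walks CNRW and GNRW, and the comparison with SRW, are due to Zhou, Zhang and Das~\cite{ZZD}. Their method comes from Neal~\cite{Neal}, whose theorem on avoiding backtracking was applied to graph sampling by Lee, Xu and Eun~\cite{LXE}. A later survey~\cite{Qi} still explains the variance guarantee through stratified blocks. Ding and Anantharam~\cite{DA} recently obtained almost sure error $O(\sqrt{\log n}/n)$ for a different walk, which penalizes overused transitions. They pass from local to global balance through a Poisson equation.

\medskip
\noindent\textbf{Rotor walks.}
A rotor walk~\cite{PDDK} serves the successors of each state in a fixed cyclic order. CNRW can be viewed as a rotor walk on arcs whose orders are reshuffled after every round. The closest earlier result to \eqref{eq:main} is the $O(1/n)$ bound of Holroyd and Propp \cite[Theorem~4]{HP} on the occupation frequencies of rotor walks. It is stated for periodic orders, but its proof rests on cancellation over complete rounds and can be adapted to reshuffled ones. We owe to their work the idea of seeking a bound that holds on every trajectory.

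\medskip
\noindent\textbf{Deterministic graph exploration.}
That locally fair rules equalize edge frequencies is known from Yanovski, Wagner and Bruckstein~\cite{YWB} and from Cooper, Ilcinkas, Klasing and Kosowski~\cite{CIKK}. To the best of our recollection, the cover-time analysis of Wagner, Lindenbaum and Bruckstein~\cite{WLB} already combines nearly equal flows out of a node with conservation of flow across a cut. We claim no novelty for that device. Our contribution is to observe that it applies to CNRW and GNRW, and that in the form of Lemma~\ref{lem} it replaces the whole variance comparison. We have not found the vanishing of their asymptotic variance stated elsewhere.

\section{Conclusions}\label{sec:con}

We proved the main theorem of~\cite{ZZD} from two facts: a circulating walk uses the arcs out of each node almost equally, and any walk alternately enters and leaves a set of nodes. Together they keep all traversal counts within a constant of one another. This gives the degree-proportional stationary distribution, an $O(1/n)$ error on every trajectory, and zero asymptotic variance.

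\end{document}
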